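# Subset Approximations for Multi-fidelity Model Selection: Sublinear, by an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity methods for hyper-parameter tuning replace the validation loss of a model trained on $n$ points by an approximation computed from a random subset. They assume a known bound $\zeta$ on its error. We study how small the subset can be for a support vector machine, with no distributional assumptions. Write $\log^{(L)}$ for the $L$-fold logarithm. If the kernel matrices have bounded spectral norm, then for every $\zeta$ there is an $L$ such that $n/\log^{(L)}n$ points suffice. Conversely, for every $L$ there is a $\zeta$ for which they do not. Without the spectral bound, a constant fraction of the data is necessary. The upper bound follows from a general theorem: the average output of any fixed Lipschitz first-order method, run on an arbitrary matrix of bounded norm, can be estimated from a random principal submatrix on $o(n)$ indices.

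## 1. Introduction

In multi-fidelity optimisation, the maximiser of an expensive function $f$ is sought with the help of cheaper functions. The formalism of Kandasamy et al. (2019) requires a cheap function $f^{(1)}$ to satisfy $\|f^{(1)}-f\|_\infty\le\zeta$ for a known $\zeta$. Their leading application is model selection. There $f$ is the validation score of a learner, such as a support vector machine (SVM), and $f^{(1)}$ is computed from a subset of the data. They observe that subsets give biased scores, and they set $\zeta$ by a heuristic.

The bias can be large. Suppose that each example occurs once in the training set and once in the validation set, and that different examples have orthonormal features. The SVM trained on all the data has validation loss zero. Trained on one percent of the data, it has hinge loss $1$ on about 99 percent of the validation points, for every soft margin coefficient.

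Retraining, however, is only one way to use a subset. In this example the repeated points can be counted, and the bias can be removed. We ask whether such a correction exists for every data set, and how small the subset can then be. **Our contributions** are:

1. We construct subset approximations with arbitrarily small error from a vanishing fraction of the data. They apply to every first-order method with a bounded number of steps on matrices of bounded norm. Consequences include SVMs with such kernel matrices, and logistic regression with sub-Gaussian features of arbitrary covariance spectrum, under a moment condition on the fitted margins.
2. We show that the possible saving for these SVMs is an iterated logarithm. Some $\log^{(L)}n$ is achievable for each accuracy, and no single $L$ serves all accuracies.
3. We show that for SVMs with unrestricted kernel matrices the saving is at most a constant factor, even for choosing between two hyper-parameter values.

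### Related Work

Tuning on subsets is widely used (Kandasamy et al., 2017; Klein et al., 2017; Li et al., 2018). Analyses of multi-fidelity optimisation take the relation between the fidelities as part of the problem description (Kandasamy et al., 2019; Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2024; Lu et al., 2026). We study which relations a subset can deliver.

The closest work is that of Kong and Valiant (2018), who extend Dicker (2014). They estimate the error of the best linear predictor from a sample whose size is sublinear in the dimension. Their results cover squared loss under distributional conditions, and classification with Gaussian features and logistic labels. They leave general losses open, and expect classification to need stringent assumptions on features and labels. Our target is the validation loss of a regularised learner, and we allow arbitrary labels and deterministic features. Their savings are polynomial; our lower bound shows that this is impossible in our generality.

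For the unseen species problem and related functionals, the saving is a single logarithm (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2016). Extrapolation from a random submatrix has been studied for spectra under a freeness model (Ameli et al., 2025), for graphs of bounded degree (Klusowski and Wu, 2018), and for message passing on dense graphs (Levie, 2023). A bound on the spectral norm implies none of these structures. Blais et al. (2021) give lower bounds for distribution-free testing of halfspaces in terms of the dimension, a different problem from estimating a regularised hinge loss.

Section 2 sets up the problem, and Section 3 recalls first-order methods. Section 4 describes the approximation. Section 5 states the theorems, and Section 6 proves them.

## 2. Problem Set Up

### 2.1 The Expensive Function

There are $n$ examples with labels $\pm1$. Those in $\mathcal T\subset[n]$ are used for training, and the rest for validation. A hyper-parameter $x$ in a finite set $\mathcal X$ specifies a feature map, whose scale absorbs the soft margin coefficient. Let $\phi_i$ be the $i$th feature vector multiplied by its label. Let $\Phi$ have rows $\phi_i$, and let $K=\Phi\Phi^\top$. These all depend on $x$. Define

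$$
w_\star=\arg\min_w\ \tfrac12\|w\|^2+\sum_{i\in\mathcal T}\ell(\langle w,\phi_i\rangle),\qquad u_\star=\Phi w_\star,\qquad f(x)=-\frac1n\sum_{i\notin\mathcal T}\ell_v(u_{\star,i}). \tag{1}
$$

Here $\ell$ is convex and 1-Lipschitz, and $\ell_v$ is 1-Lipschitz with $|\ell_v(0)|\le1$. For the *SVM*, $\ell(t)=\ell_v(t)=(1-t)_+$. For *logistic regression*, $\ell(t)=\log(1+e^{-t})$. A norm without a subscript is Euclidean or spectral. The condition $\|K\|=O(1)$ holds, for instance, in the usual proportional regime of high-dimensional statistics (Sur and Candès, 2019).

### 2.2 Subset Approximations and Simple Regret

A *subset of rate $p$* is a random set $S\subset[n]$ that contains each index independently with probability $p$. A *rate-$p$ approximation* is a randomised function of $n$, $S$, $S\cap\mathcal T$ and the kernel entries $(K_{ij})_{i,j\in S}$. Its cost is measured by the expected number $pn$ of points it sees.

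The simple regret of a choice $\hat x$ is $\max_x f(x)-f(\hat x)$. If $\|f^{(1)}-f\|_\infty\le\zeta$, the maximiser of $f^{(1)}$ has simple regret at most $2\zeta$.

**Challenges:** Consider the simpler quantity $\frac1n\sum_i\psi((Wy)_i)$, where $W$ is orthogonal and $y\in\{\pm1\}^n$. A subset gives an unbiased estimate of $(Wy)_i$, but its variance is about $1/p$, and the nonlinearity turns this noise into bias. Polynomials in $Wy$ can be estimated without bias. But the coordinates of $Wy$ may have heavy tails, so $\psi$ cannot be replaced by a polynomial. A learner iterates such steps, and after the first one the noise is dependent across coordinates and has an unknown law.

### 2.3 Some Useful Properties of Gaussian Vectors

For a random vector $X$ of length $n$, write $\|X\|_k=(\frac1n\mathbb E\sum_i|X_i|^k)^{1/k}$. By the Cauchy–Schwarz inequality,

$$
\|X\|_k^k\le\|X\|_2\,\|X\|_{2k-2}^{k-1}\qquad(k\ge2). \tag{2}
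$$

If $Z$ is a $C$-Lipschitz function of independent standard Gaussians and $\mathbb EZ=0$, Gaussian concentration gives

$$
\mathbb P(|Z|>t)\le2e^{-t^2/2C^2},\qquad(\mathbb E|Z|^k)^{1/k}\le3C\sqrt k. \tag{3}
$$

Products of vectors are taken coordinatewise, and longer products are read from right to left.

**Lemma 1.** *Let $\|W_j\|\le1$, and let $\gamma\sim\mathcal N(0,I_n)$ be independent of the random vectors $(d_0,\dots,d_m)$. For $k\ge2$,*

$$
\|W_md_m\cdots W_0d_0\gamma\|_k\le\sqrt k\,\prod_{j=0}^m\|d_j\|_{k(m+1)}.
$$

## 3. A Review of First-order Methods

We use a deterministic version of the general first-order methods of Celentano et al. (2020). An *instance* consists of $n\times n$ matrices $W_1,\dots,W_T$ of norm at most $1$, and attribute vectors $y_1,\dots,y_n$ with $\frac1n\sum_i\|y_i\|^2\le1$. A *first-order method of length $T$* is a list of bounded Lipschitz functions $\psi_0,\dots,\psi_T$, applied coordinatewise. It computes

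$$
u^t=W_t\,\psi_{t-1}(y,u^1,\dots,u^{t-1}),\qquad F=\frac1n\sum_{i=1}^n\psi_T(y_i,u_i^1,\dots,u_i^T). \tag{4}
$$

Other constant bounds on the matrices and attributes can be absorbed into the $\psi_t$. Examples include kernel gradient descent on a smooth Lipschitz loss, and graph neural networks of fixed size with bounded activations. For such an instance, a subset $S$ reveals $(y_i)_{i\in S}$ and the principal submatrices of the $W_t$ on $S$.

## 4. The Subset Approximation

The approximation is a randomised first-order method. We first define the class in which it is built. The letter $W$ stands for any of the $W_t$.

**Programs.** A *seed* is a standard Gaussian vector in $\mathbb R^n$, and distinct seeds are independent. A *field* is a random vector of length $n$ determined by the instance and finitely many seeds. A *program* is an expression

$$
a=\psi(y,g,Wb_1,\dots,Wb_m),\qquad m\ge0, \tag{5}
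$$

where $g$ is a list of seeds, the $b_j$ are programs, and the *gate* $\psi$ is a smooth function applied coordinatewise. The expression does not depend on $n$ or on the instance. A complex program is a pair of real ones.

Call a program $b$ *centred* if $\mathbb Eb=0$ on every instance. We use three measures of complexity.

- The *height* is the largest number of nested matrix products.
- The *rank* is defined in the same way, except that products $Wb$ with $b$ centred are not counted.
- The *size* is the least $s\ge2$ such that there are at most $s$ gates, each with at most $s$ arguments and with $|\partial^\alpha\psi|\le s^{2^{|\alpha|}}$ for all multi-indices $\alpha$.

**Selectors.** A *selector of rate $q$* is $\xi=\rho(g)$, where $g$ is a seed and $\rho$ is the bump $e^{-1/(1-t^2)}$, rescaled to $[-q,q]$ and normalised so that $\mathbb E\xi_i=1$. Then $\mathbb P(\xi_i\ne0)\le q$. The $j$th derivative of the bump is $O(1)^j(j!)^2$, so $\xi$ has size polynomial in $1/q$.

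A program has *cost at most $p$* if every matrix product in it has the form $W(\xi b)$, where the selectors $\xi$ come from a list whose rates sum to at most $p$. Its $i$th coordinate then depends only on the data indexed by $i$ and by the supports of these selectors.

**Estimates.** A *$(p,k,\varepsilon)$-estimate* of a field $X$ is a program $\hat X$ of cost at most $p$ such that

$$
\|\mathbb E'\hat X-X\|_k\le\varepsilon\quad\text{on every instance}.
$$

It may use the seeds of $X$ and additional *fresh* seeds, which include the seeds of its listed selectors. The symbol $\mathbb E'$ integrates out the fresh seeds.

**Algorithm 1: Estimate$(a)$.** The numerical parameters are chosen in Section 6.1.

1. If $a$ has height $0$, return $a$.
2. Replace the outer gate of $a$ by a trigonometric polynomial. Replace each factor $e^{i\omega Wb}$ as follows, using independent fresh seeds, and return the result.
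3. If $b$ is centred, expand the exponential in powers of $Wb$. Use Gaussian interpolation to express $Wb$ through products $Wd_m\cdots Wd_0\gamma$. Replace each $d_j$ by a selector times Estimate$(d_j)$.
4. Otherwise, let $c_0,\dots,c_N$ be independent runs of a selector times Estimate$(b)$. Put $\Delta=\frac1N\sum_{j=1}^Nc_j-c_0$, and use $e^{i\omega Wc_0}\cdot\text{Estimate}(e^{i\omega W\Delta})$.

**An Illustration:** Step 4 contains the main idea. The vector $Wc_0$ is an observable but very noisy version of $Wb$. It carries the heavy tails of $Wb$, which do no harm inside a phase. Its error is close to $-W\Delta$. The runs $c_1,\dots,c_N$ are never evaluated, as together they could touch all the data. They only serve to express this error as a program. That program is larger than the original one, but $\Delta$ is centred, so its rank is smaller.

## 5. Theoretical Results

### 5.1 A Preview of our Theorems

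The table shows the number of points needed to approximate $f$ within a small fixed $\zeta$.

| Learner and data | Number of points |
|---|---|
| Convex Lipschitz loss, $\lVert K\rVert=O(1)$ | At most $n/\log^{(L)}n$, with $L=L(\zeta)$ |
| SVM, $\lVert K\rVert\le8$ | At least $n/\log^{(L')}n$, with $L'\to\infty$ as $\zeta\to0$ |
| SVM, only $K_{ii}\le1$ | $\Theta(n)$ |

### 5.2 Upper Bounds

Write $\exp^{(L)}$ for the $L$-fold exponential.

**Theorem 2.** *For every $T$ there is an $L$ with the following property. Consider a first-order method of length $T$, and let $p,\zeta\in(0,1]$. Let $s\ge2$ bound $1/p$, $1/\zeta$, the dimension of the attributes, and the supremum norms and Lipschitz constants of the $\psi_t$. There is a rate-$p$ approximation $\hat F$ such that, on every instance,*

$$
\mathbb P(|\hat F-F|>\zeta)\le2\exp\big(-n/\exp^{(L)}(s)\big).
$$

The matrices need not be random, sparse, symmetric or of low rank.

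**Theorem 3.** *For every $B$ and $\zeta>0$ there is an $L$ such that, for all large $n$, there is an approximation $f^{(1)}$ of rate $1/\log^{(L)}n$ with the following guarantee. For every data set and split with $\|K\|\le B$ for all $x\in\mathcal X$,*

$$
\mathbb P\big(\|f^{(1)}-f\|_\infty>\zeta\big)\le2|\mathcal X|e^{-n/\log n}.
$$

So one subset of size $o(n)$ meets the uniform approximation condition of Kandasamy et al. (2019), with any prescribed $\zeta$, on a very large grid of hyper-parameters.

Large eigenvalues can be allowed if a pilot sample controls them. Let $S_0$ be a subset of $\mathcal T$ of rate $p/2$. Let

$$
K^0=K-K_{\cdot S_0}(I+K_{S_0S_0})^{-1}K_{S_0\cdot}
$$

be the Gaussian process posterior covariance given $S_0$.

**Theorem 4.** *Consider logistic regression at one value $x$. For all $p,\zeta,B,M$ there are $c>0$ and a rate-$p$ approximation such that, whenever $\frac1n\sum_iu_{\star,i}^4\le M$,*

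$$
\mathbb P(|f^{(1)}(x)-f(x)|>\zeta)\le2e^{-cn}+\mathbb P(\|K^0\|>B).
$$

*Suppose that $\mathcal T$ is fixed with $|\mathcal T|\ge n/2$, and that the unsigned features are i.i.d., centred and sub-Gaussian, with any covariance of trace at most $1$. Then $\mathbb P(\|K^0\|>C/p)\to0$, where this probability also averages over the features and $C$ depends only on the sub-Gaussian constant.*

Here sub-Gaussian means that the $\psi_2$ norm of every linear functional is at most a constant times its standard deviation. The labels are arbitrary.

### 5.3 Lower Bounds

The lower bounds concern the SVM with $\mathcal X=\{1,2\}$. Each point is assigned to $\mathcal T$ by a fair coin, so training and validation data have the same distribution. A *selection rule* may see the whole split and the feature vectors in its subset. It may use unlimited computation.

**Theorem 5.** *For every $L\ge1$ there is $\zeta>0$ such that the following holds for all large $n$. For every selection rule of rate $p\le1/\log^{(L)}n$, there is a data set with $\|K\|\le8$ and $K_{ii}\le1$ on which its simple regret is at least $\zeta$ with probability at least $0.4$.*

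**Theorem 6.** *There are constants $p_0,\zeta_0>0$ such that the following holds for all large $n$. For every selection rule of rate $p\le p_0$, there is a data set with $K_{ii}\le1$ on which its simple regret is at least $\zeta_0$ with probability at least $0.4$.*

These bounds cover every way of combining cheap evaluations made inside the subset, including the extrapolation of learning curves.

## 6. Proofs

**Roadmap:** We prove Theorem 2 by induction on rank and height. Theorems 3 and 4 follow by solving (1) with a first-order method. For the lower bounds, we hide a bit in the data so that it changes the optimal value of the SVM but is invisible in a subset.

*Proof of Lemma 1.* Let $A=W_m\operatorname{diag}(d_m)\cdots W_0\operatorname{diag}(d_0)$. Given $A$, the coordinate $(A\gamma)_i$ is Gaussian with variance $(AA^\top)_{ii}$. Convexity and Hölder's inequality for Schatten norms give

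$$
\frac1n\sum_i(AA^\top)_{ii}^{k/2}\le\frac1n\operatorname{tr}\big[(AA^\top)^{k/2}\big]\le\prod_j\Big(\frac1n\sum_i|d_{j,i}|^{k(m+1)}\Big)^{1/(m+1)}.
$$

Take expectations, apply Hölder's inequality, and use $\mathbb E|\mathcal N(0,1)|^k\le k^{k/2}$. ∎

### 6.1 First-order Methods

**Proposition 7.** *For all $r,h\ge0$ there is an $L$ with the following property. Let $a$ have rank at most $r$, height at most $h$ and size at most $s$. If $2\le k\le s$ and $1/p,1/\varepsilon\le s$, then $a$ has a $(p,k,\varepsilon)$-estimate of rank at most $r$, height at most $L$ and size at most $\exp^{(L)}(s)$.*

*Proof.* A program of height $0$ is its own estimate. Fix $(r,h)$ with $h\ge1$. Assume the claim for $(r,h-1)$ and, if $r\ge1$, for $(r-1,h')$ for all $h'$.

Call a number *moderate* if it is at most $\exp^{(L)}(s)$ for some $L$ depending only on $(r,h)$. Call a height *bounded* if it is bounded in terms of $(r,h)$. The letter $C$ denotes moderate numbers. Call a field *estimable* if, for all moderate $k,1/p,1/\varepsilon$, it has an estimate of rank at most $r$, bounded height and moderate size.

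Each step below invokes earlier steps, or the induction hypothesis, with parameters that are at most a bounded number of exponentials of its own. These calls are nested to a bounded depth. The final $L$ therefore depends only on $(r,h)$.

**Step 0: elementary facts.** Sums and products of moderately many programs of moderate size are programs of moderate size, by the Leibniz rule. These operations increase neither the largest rank nor the largest height. A program of moderate size and bounded height has coordinates bounded by $C$. It is also a $C$-Lipschitz map from its seeds to $\mathbb R^n$, because $\|W\|\le1$. We use two rules.

(a) *A polynomial in estimable fields is estimable*, if its degree, coefficients and number of terms are moderate and the fields have moderate moments of moderate order. Give each factor of each monomial its own estimate, with independent fresh seeds and an equal share of $p$. Then $\mathbb E'$ of each product factorises. Telescoping and Hölder's inequality bound the error by $C$ times the largest error of a factor in $\|\cdot\|_{kD}$, where $D$ is the degree.

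(b) *To estimate $X$, it suffices to estimate a field $Y$ that is close to $X$ in $\|\cdot\|_k$ after its extra seeds are integrated out.* Declare these seeds fresh and apply Jensen's inequality.

**Step 1: chains.** Let $d_0,\dots,d_m$ be programs of rank at most $r$, height less than $h$ and moderate size, where $m<h$. Let $\gamma$ be a seed that they do not use. We show that the *chain* $X=Wd_m\cdots Wd_0\gamma$ is estimable.

By induction, choose estimates $\hat d_j$ that are accurate in $\|\cdot\|_{k(m+1)}$. Choose selectors $\xi_j$. All of these use independent fresh seeds, and their costs and rates sum to at most $p$. Put $e_j=\xi_j\hat d_j$ and $Y=We_m\cdots We_0\gamma$. Then

$$
\mathbb E'Y=W(\mathbb E'\hat d_m)\cdots W(\mathbb E'\hat d_0)\gamma .
$$

By telescoping and Lemma 1, a moderate accuracy of the $\hat d_j$ gives $\|\mathbb E'Y-X\|_k\le\varepsilon/2$.

The field $Y$ is unbounded, so it is not yet a program. Let $\chi(t)=R\sin(t/R)$, and set

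$$
x_0=\gamma,\qquad x_{j+1}=W(e_j\chi(x_j)),\qquad\hat X=\chi(x_{m+1}).
$$

Each program $e_j\chi(x_j)$ is odd in $\gamma$, and hence centred. So $\hat X$ has rank at most $r$ and cost at most $p$.

Given the other seeds, $x_j$ is an odd $C$-Lipschitz function of $\gamma$, with $C$ independent of $R$. By (3), $\|x_j\|_{k'}\le C\sqrt{k'}$ for all $k'$. The same holds for $\hat X$ and $Y$. Since $|\chi(t)-t|\le t^2/R$, induction on $j$ gives $\|\hat X-Y\|_2\le C/R$. By (2), a moderate $R$ gives $\|\hat X-Y\|_k\le\varepsilon/2$.

**Step 2: centred products.** Let $Wb$ be an argument of the outer gate of $a$, with $b$ centred. We show that $e^{i\omega Wb}$ is estimable for $|\omega|\le2$.

We use the interpolation of Maurey and Pisier (Pisier, 1986). Let $g$ be the seeds of $b$, and let $g'$ be an independent copy. Put

$$
g_\theta=g\sin\theta+g'\cos\theta,\qquad\gamma_\theta=g\cos\theta-g'\sin\theta .
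$$

The pair $(g_\theta,\gamma_\theta)$ has the same law as $(g,g')$. Let $Db$ be the Jacobian of $b$ in its seeds. Since $\mathbb Eb(g')=0$,

$$
Wb(g)=\mathbb E_{g'}\int_0^{\pi/2}X_\theta\,d\theta,\qquad X_\theta=W\,Db(g_\theta)\gamma_\theta . \tag{6}
$$

By the chain rule, $X_\theta$ is a sum of moderately many chains in the seeds $(g_\theta,\gamma_\theta)$. Each $d_j$ in these chains is a partial derivative of a gate of $b$, evaluated at that gate's arguments. It has rank at most $r$, height less than $h$ and size at most $s^2$. So Step 1 applies. Rewriting the resulting estimates in terms of $(g,g')$ preserves cost and height, and keeps the size moderate. It also preserves centredness, and hence rank. Thus $X_\theta$ is estimable.

Lemma 1 gives $\|X_\theta\|_{k'}\le C\sqrt{k'}$ for all $k'\ge2$. We also have

$$
\|X_\theta-X_{\theta'}\|_2\le C|\theta-\theta'|^{1/2}.
$$

To see this, change the factors of a chain from $\theta$ to $\theta'$ one at a time, starting from the left. Changing $d_j$ costs at most $C\|d_j(g_\theta)-d_j(g_{\theta'})\|_4$, because the part to its right has $\|\cdot\|_4\le C$ by Lemma 1. This is at most $C|\theta-\theta'|^{1/2}$, since $d_j$ is bounded and Lipschitz. Changing $\gamma_\theta$ costs at most $C|\theta-\theta'|$.

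By (2), the integral in (6) can therefore be approximated in $\|\cdot\|_k$ by a Riemann sum of moderate length. Rules (a) and (b) show that $Wb$ is estimable.

Finally, (3) gives $\|Wb\|_{k'}\le C\sqrt{k'}$ for all $k'$, because $b$ is centred. Hence

$$
\Big\|e^{i\omega Wb}-\sum_{j<J}\frac{(i\omega Wb)^j}{j!}\Big\|_k\le\frac{(C\sqrt{kJ})^J}{J!}.
$$

This is at most $\varepsilon/2$ for a moderate $J$, and rule (a) completes the step.

**Step 3: other products.** Now let $b$ not be centred, so that it has rank at most $r-1$. By induction it has a $(p/4,2,\varepsilon')$-estimate $\hat b$ of rank at most $r-1$. Let $c=\xi\hat b$, where $\xi$ is a fresh selector of rate $p/4$. Let $c_0,\dots,c_N$ be copies of $c$ that share the seeds of $b$ and have independent fresh seeds. Define

$$
\Delta=\frac1N\sum_{j=1}^Nc_j-c_0,\qquad P=e^{i\omega Wc_0},\qquad Q=e^{i\omega W\Delta}.
$$

Given the seeds of $b$, the $c_j$ are independent and bounded, with mean $\mathbb E'\hat b$. Therefore

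$$
\|PQ-e^{i\omega Wb}\|_2\le|\omega|\,\Big\|\frac1N\sum_{j=1}^Nc_j-b\Big\|_2\le2\big(\varepsilon'+C/\sqrt N\big).
$$

Both exponentials have modulus $1$. By (2), choosing a moderate $1/\varepsilon'$ and then a moderate $N$ gives $\|PQ-e^{i\omega Wb}\|_k\le\varepsilon/2$.

The program $P$ has rank at most $r$ and cost at most $p/2$. The program $\Delta$ is centred, so $Q$ has rank at most $r-1$. Its height is bounded and its size is moderate. By induction, $Q$ has a $(p/2,k,\varepsilon/2)$-estimate $\hat Q$, which uses further fresh seeds. The factor $P$ does not depend on these, and $|P_i|=1$. By rule (b), $P\hat Q$ is a $(p,k,\varepsilon)$-estimate of $e^{i\omega Wb}$, of rank at most $r$.

**Step 4: the outer gate.** Write $a=\psi(Z)$, where $Z_i\in\mathbb R^d$ collects the arguments and $d\le s$. We have $\frac1n\mathbb E\sum_i\|Z_i\|^2\le C$.

For $R\ge1$, extend the restriction of $\psi$ to $[-R,R]^d$ by reflection to a $4R$-periodic function. This preserves its bound and Lipschitz constant. Its Fejér mean $\tilde\psi$ of order $J$ is bounded by $s$ and is uniformly within $CRJ^{-1/2}$ of it. By Markov's inequality,

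$$
\|\psi(Z)-\tilde\psi(Z)\|_k\le CRJ^{-1/2}+2s(C/R^2)^{1/k}.
$$

This is at most $\varepsilon/2$ for moderate $R$ and $J$. The field $\tilde\psi(Z)$ is a polynomial in programs of height $0$ and in the fields $e^{\pm i\pi Wb_j/2R}$. Steps 2 and 3 and rule (a) give an estimate of it. Its real part is the required estimate of $a$. ∎

*Proof of Theorem 2.* Here moderate refers to a tower whose height depends only on $T$. Convolve each $\psi_t$ with a Gaussian of moderate inverse width. Since (4) is Lipschitz at each step, we can ensure that $F$ changes by at most $\zeta/3$. The result is $\frac1n\sum_ia_i$ for a program $a$ with no seeds, of moderate size, and of height and rank at most $T$.

Let $\hat a$ be a $(p/2,2,\zeta/3)$-estimate of $a$, and let $\xi$ be a fresh selector of rate $p/2$. Put

$$
\hat F=\frac1n\sum_i\xi_i\hat a_i .
$$

Then $|\mathbb E\hat F-F|\le2\zeta/3$. Moreover, $\hat F$ is a $C/\sqrt n$-Lipschitz function of the seeds. So (3) gives the stated tail bound.

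The value $\hat F$ uses only indices at which $\xi$ or one of the listed selectors is nonzero. Each index has this property independently, with probability at most $p$. Enlarge this set by independent coins to a subset $S$ of rate $p$. The joint law of $S$ and the seeds does not depend on the data. Given $S$, we can therefore draw the seeds from their conditional law and compute $\hat F$. ∎

### 6.2 Convex Learners

**Lemma 8.** *Let $\|K\|\le B$ and $c\in[-R,R]^n$. Let $u(c)=\Phi w(c)$, where $w(c)$ minimises the objective in (1) minus $\langle c,\Phi w\rangle$. The map $c\mapsto u(c)$ is $B$-Lipschitz. There is a first-order method, with attributes $c$ and $1_{\mathcal T}$, whose last iterate is within $\varepsilon\sqrt n$ of $u(c)$. Its length and constants depend only on $B,R,\varepsilon$.*

*Proof.* The first claim follows from 1-strong convexity. For the second, let $\ell_\mu$ be the Moreau envelope of $\ell$. It satisfies $0\le\ell-\ell_\mu\le\mu/2$ and $|\ell_\mu'|\le1$, and $\ell_\mu'$ is $1/\mu$-Lipschitz. Replacing $\ell$ by $\ell_\mu$ moves the minimiser by at most $\sqrt{\mu n}$.

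Run gradient descent from $0$ with step $\eta=1/(1+B/\mu)$. Its iterates are $w^t=\Phi^\top\alpha^t$, where

$$
u^t=K\alpha^t,\qquad\alpha^{t+1}=(1-\eta)\alpha^t+\eta\big(c-1_{\mathcal T}\,\ell_\mu'(u^t)\big).
$$

Since $|\alpha_i^t|\le1+R$, this has the form (4) with $W=K/B$. The distance to the smoothed minimiser starts at no more than $(1+R)\sqrt{Bn}$ and contracts by $1-\eta$ at each step. Multiplication by $\Phi$ enlarges errors by at most $\sqrt B$. ∎

*Proof of Theorem 3.* Apply Lemma 8 with $c=0$. The optimality conditions give $\|u_\star\|\le B\sqrt n$. So clipping the argument of $\ell_v$ to $[-R,R]$ changes $f$ by at most $B^2/R$. Hence $f(x)$ is within $\zeta/2$ of the output of a first-order method whose length and constants depend only on $B$ and $\zeta$.

Apply Theorem 2, with its tower height $L_0$, at accuracy $\zeta/2$ and rate $p=1/\log^{(L_0+1)}n$. For large $n$ we may take $s=1/p$, so that $\exp^{(L_0)}(s)=\log n$. A union bound over $\mathcal X$ finishes the proof. ∎

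*Proof of Theorem 4.* Condition on $S_0$, and suppose that $\|K^0\|\le B$. Let $A_0=\sum_{i\in S_0}\phi_i\phi_i^\top$, so that $K^0=\Phi(I+A_0)^{-1}\Phi^\top$. Write $\|\cdot\|_{S_0}$ for the Euclidean norm on the coordinates in $S_0$.

For $c$ supported on $S_0$, let $w(c)$ minimise the objective in (1) plus $\frac12\|\Phi w-c\|_{S_0}^2$, and let $u(c)=\Phi w(c)$. In the variable $(I+A_0)^{1/2}w$, this is the problem of Lemma 8 with kernel matrix $K^0$. Put

$$
\mathcal D(u)=\sum_{i\in\mathcal T}(\ell'(u_i)-\ell'(u_{\star,i}))(u_i-u_{\star,i})\ge0 .
$$

Subtract the optimality conditions of $w(c)$ and $w_\star$, and take the inner product with $w(c)-w_\star$. Using $2ab\le a^2+b^2$, we get

$$
2\|w(c)-w_\star\|^2+2\mathcal D(u(c))+\|u(c)-u_\star\|_{S_0}^2\le\|c-u_\star\|_{S_0}^2 . \tag{7}
$$

Let $\pi_R$ clip to $[-R,R]$. Set $c^0=0$ and $c^{t+1}=1_{S_0}\pi_R(u(c^t))$. Clipping can increase the error of coordinate $i$ only if $|u_{\star,i}|>R$, and then to at most $|u_{\star,i}|$. So

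$$
\|c^{t+1}-u_\star\|_{S_0}^2\le\|u(c^t)-u_\star\|_{S_0}^2+Mn/R^2 .
$$

Summing (7) over $t<N$ gives $\frac2N\sum_{t<N}\mathcal D(u(c^t))\le n(\sqrt M/N+M/R^2)$.

Let $\mu>0$ be the minimum of $\ell''$ on $[-R',R']$. Then $\mathcal D(u)\ge\mu\|\pi_{R'}(u)-\pi_{R'}(u_\star)\|_{S_0}^2$. Thus $\bar c=\frac1N\sum_{t<N}1_{S_0}\pi_{R'}(u(c^t))$ satisfies

$$
\frac1n\|\bar c-u_\star\|_{S_0}^2\le\frac1\mu\Big(\frac{\sqrt M}N+\frac M{R^2}\Big)+\frac{2M}{R'^2}.
$$

This is made arbitrarily small by choosing $R'$ first, and then $R$ and $N$. By (7) and $\|K^0\|\le B$, we have $\|u(\bar c)-u_\star\|^2\le B\|\bar c-u_\star\|_{S_0}^2$.

So $u_\star$ is approximated by $N+1$ applications of the Lipschitz map in Lemma 8, and hence by a first-order method on $K^0$. The moment bound lets us clip the argument of $\ell_v$. An entry $K^0_{ij}$ needs only the points $S_0\cup\{i,j\}$. Theorem 2, with an independent subset of rate $p/2$, proves the first claim.

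For the second claim, we use Theorem 9 of Koltchinskii and Lounici (2017). It implies that there is a $C_0\ge1$ such that, for $m$ i.i.d. centred sub-Gaussian vectors whose covariance has norm at most $1$ and trace at most $m/C_0$, the sample covariance is within $1/2$ of the true one with probability $1-e^{-\Omega(m)}$.

Let $\Sigma$ be the feature covariance, $m=|S_0|$ and $\lambda=C_0/m$. Apply the result to the features multiplied by $(\Sigma+\lambda I)^{-1/2}$, once on $S_0$ and once on $[n]$. We obtain

$$
\Phi^\top\Phi\preceq\tfrac32n(\Sigma+\lambda I)\preceq\tfrac{3n}m(A_0+C_0I).
$$

Hence $\|K^0\|\le3C_0n/m$. Finally, $m\ge pn/8$ with probability tending to one. ∎

### 6.3 Tools for the Lower Bounds

A *design* is a list $\Phi$ of $N$ vectors. Its *value* is

$$
J(\Phi)=\min_w\ \tfrac12\|w\|^2+\sum_{i=1}^N(1-\langle w,\phi_i\rangle)_+ .
$$

**Lemma 9.** *For every $\Delta>0$ there are $R$ and $m_0$ with the following property. Let $\Phi_+$ and $\Phi_-$ be random designs of $N$ vectors of norm at most $2$, with $|\mathbb EJ(\Phi_+)-\mathbb EJ(\Phi_-)|\ge\Delta N$. Suppose that revealing each vector independently with probability $q$ gives two laws within total variation $\tau$. Let $n\ge m_0N$, $n\tau/N\le1/10$ and $p\le q/2R$.*

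*Then, for every selection rule of rate $p$, there is a data set of size $n$ on which its simple regret is at least $\Delta/16$ with probability at least $0.4$. The kernel matrices satisfy $K_{ii}\le1$ and $\|K\|\le2\sup\|\Phi_\pm\|^2$.*

*Proof.* For $\lambda\in(0,1]$, form a *block* from $2R$ copies of each vector $\sqrt{\lambda/R}\,\phi_i$. For $R\ge4$ its kernel matrix has the stated bounds. Let $Rr_i$ be the number of copies of the $i$th vector that fall in $\mathcal T$. After rescaling $w$, the SVM on this block solves

$$
J_r(\lambda)=\min_w\ \tfrac12\|w\|^2+\lambda\sum_ir_i\,\ell(\langle w,\phi_i\rangle).
$$

Its total validation loss is $RV(\lambda)$, where $V(\lambda)=\sum_i(2-r_i)\ell(\langle w,\phi_i\rangle)$ at the minimiser. All minimisers satisfy $\|w\|^2\le4N$.

Let $\Gamma$ be the supremum of $|\sum_i(r_i-1)\ell(\langle w,\phi_i\rangle)|$ over this ball. Each $r_i-1$ is an average of $2R$ independent signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) removes the 1-Lipschitz function $\ell-1$ at the price of a factor $2$ in the $L^2$ norm of the supremum. This gives $(\mathbb E\Gamma^2)^{1/2}\le7N/\sqrt R$.

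The function $J_r$ is concave with $J_r(0)=0$. Its derivative is the weighted training loss at the minimiser, which is at most $2N$ and is within $2\Gamma$ of $V$. Also $|J_r(1)-J(\Phi)|\le\Gamma$. Hence

$$
\Big|\int_0^1V(\lambda)\,d\lambda-J(\Phi)\Big|\le3\Gamma .
$$

Choose $R$ with $42/\sqrt R\le\Delta/2$. Then there is a $\lambda$ at which the means of $V$ under $\Phi_+$ and $\Phi_-$ differ by at least $\Delta N/2$. Under both laws, $\mathbb EV^2=O(N^2)$.

Draw a fair sign $b$. For $x=1$, place $m=\lfloor n/2RN\rfloor$ independent blocks made from $\Phi_b$ in orthogonal subspaces, and pad with zero vectors. For $x=2$, do the same independently with $\Phi_{-b}$. Given $b$, the difference $f(1)-f(2)$ has standard deviation $O(m^{-1/2})$. Its mean has modulus at least $\Delta/8$ and changes sign with $b$. So for large $m_0$, with probability at least $0.95$, the sign $b$ identifies the better value, by a margin of $\Delta/16$.

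Each design vector is seen with probability at most $2Rp\le q$. The observations under the two signs are therefore within total variation $2m\tau\le1/10$. Every rule guesses $b$ wrongly with probability at least $0.45$. Averaging over the data sets proves the claim. ∎

**Penalties.** Let $e$ be a new coordinate vector. The two vectors $e$ and $e-\varphi$ add

$$
\min_t\ \tfrac12t^2+(1-t)_++(1-t+\langle w,\varphi\rangle)_+=\tfrac12+\langle w,\varphi\rangle_+ \tag{8}
$$

to the objective, because $0$ is a subgradient at $t=1$. So a design can include the *penalty* $\langle w,\varphi\rangle_+$, for $\|\varphi\|\le1$, at the cost of two vectors. We omit the additive constants below.

**Leaks.** Consider an observation whose law depends on a symbol $a$. It has *leak* at most $\tau$ if this law can be written as $(1-\tau)\nu+\tau\nu_a$, for probability measures $\nu,\nu_a$ with $\nu$ independent of $a$. For two symbols, the least such $\tau$ is the total variation distance.

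**Lemma 10.** *Encode a symbol as a random word of length $D$. Observe its letters independently, each with leak at most $\tau$. If the law of any $k$ letters does not depend on the symbol, the combined leak is at most $(D\tau)^{k+1}$. If there are two symbols and these laws are within total variation $\eta$, it is at most $\eta+(D\tau)^{k+1}$.*

*Proof.* The observation can be simulated from the letters in a subset of rate $\tau$. This subset has more than $k$ elements with probability at most $(D\tau)^{k+1}$. ∎

### 6.4 Proof of Theorem 5

We first build a code that hides a bit and is decoded by one layer of a network. We then concatenate such codes and make an SVM run the decoder. Moment matching follows Lepski et al. (1999) and Cai and Low (2011), with the reweighting of Wu and Yang (2016). Rounding a Hadamard transform to signs is reminiscent of Aaronson (2010). Geometrically decreasing layer weights were used by Xie and Seung (2003) to obtain a feed-forward network from an energy function.

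**Two laws.** Suppose a polynomial $P$ of degree $k$ were within $1/8$ of $1/z$ on $[1,16k^2]$. Then $P(1)-P(2)\ge1/4$. But Markov's inequality for polynomials gives $|P'|\le\frac{9k^2}{4(16k^2-1)}<1/4$, a contradiction. By duality, there are two laws of a variable $Z\in[1,16k^2]$ with the same first $k$ moments and with $\mathbb E_+Z^{-1}-\mathbb E_-Z^{-1}\ge1/4$.

Given $Z$, let $v$ equal each of $\pm\sqrt Z$ with probability $1/2Z$, and $0$ otherwise. Call the resulting laws $\nu_\pm$. They are symmetric, have variance $1$, are supported in $[-4k,4k]$, and have the same first $k$ moments. Let $\sigma(t)=\min(1,t_+)$. The means $m_\pm=\mathbb E_\pm\sigma(v)$ satisfy $m_+-m_-\ge1/8$.

**One code.** Let $D\in[16k^4,32k^4)$ be a power of two. Let $H$ be the symmetric orthogonal Hadamard matrix of order $D$, and fix $c\in(0,1]$. To encode a sign $b$, draw $v\in\mathbb R^D$ with i.i.d. coordinates from $\nu_b$. For each $i\le D$, output $k$ conditionally independent signs with mean $\sin(c(Hv)_i)$. For large $k$, the word has length $kD\le k^6$.

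Fix $k$ positions and a pattern of signs on them. Its probability is a linear combination of terms $\mathbb Ee^{i\langle a,v\rangle}$, with coefficients of total modulus at most $1$ and with $|a_j|\le k/\sqrt D\le1/4k$. By Taylor's theorem and moment matching, the characteristic functions of $\nu_\pm$ differ by at most $2/k!$ at each $a_j$. So the laws of any $k$ letters under the two signs are within total variation $2^kD/k!$. For large $k$ this is at most $2^{-k}$.

To decode, let $\bar x_i$ be the average of the $i$th group of signs, and put

$$
\hat v=c^{-1}H\bar x,\qquad\hat b=\frac2{m_+-m_-}\Big(\frac1D\sum_j\sigma(\hat v_j)-\frac{m_++m_-}2\Big).
$$

We have $|\sin t-t|\le t^2$ and $\mathbb E(Hv)_i^4\le3+16k^2/D\le4$. Therefore $\frac1D\mathbb E\|\hat v-v\|^2\le4c^2+1/(c^2k)$, and

$$
\big(\mathbb E(\hat b-b)^2\big)^{1/2}\le16\big(2c+1/(c\sqrt k)+1/\sqrt D\big).
$$

The decoder is defined for real inputs, and is $16/c$-Lipschitz in their root mean square norm.

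**Concatenation.** Use $h=L+1$ levels, with

$$
k_h=\lceil2\log_2n\rceil,\qquad k_{j-1}=\lceil6\log_2k_j\rceil+2 .
$$

Encode $b$ with parameters $(k_h,c_h)$. Encode each resulting sign independently with $(k_{h-1},c_{h-1})$, and continue down to level $1$. The final word $z$ has a length $N_0$ that is polylogarithmic in $n$.

Reveal each letter of $z$ with probability $q=1/(2k_1^6)$. By Lemma 10 and induction, the leak at level $j$ is at most $2^{1-k_j}$, which for $j<h$ is at most $1/(2k_{j+1}^6)$. So the leak of $b$ is at most $2/n^2$.

Choose $c_h$ small, then $c_{h-1}$ much smaller, and so on, depending only on $L$. All $k_j$ tend to infinity with $n$. So for large $n$, the composed decoder $\hat b$ satisfies $\mathbb E|\hat b-b|\le0.01$.

Repeat the entries of each intermediate vector equally often, so that it has length $N_0$. Put $z^0=(z,\mathbf 1)\in\{\pm1\}^{2N_0}$, where the ones supply the affine terms. The decoder becomes

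$$
t^j=M_j(z^0,\dots,z^{j-1}),\qquad z^j=\sigma(t^j),\qquad j=1,\dots,h+1,
$$

with $t^{h+1}=\hat b\,\mathbf 1$. The $M_j$ are deterministic matrices whose norms are at most some $\Lambda=\Lambda(L)$.

**The design.** Use coordinates $w^0\in\mathbb R^{2N_0}$ and $w^1,\dots,w^{h+1}\in\mathbb R^{N_0}$. For a small $\delta>0$, write $\tilde z^j=\delta^{-j}w^j$ and $\tilde t^j=M_j(\tilde z^0,\dots,\tilde z^{j-1})$. The design $\Phi$ consists of the vectors $z_i^0e_i$ in the coordinates of $w^0$, and the penalties $\delta^{2j}(\tilde t_i^j-\tilde z_i^j)_+$ for all $i$ and all $j\ge1$.

Each letter of $z$ affects only one vector. The linear forms of layer $j$ make up a matrix of norm at most $\delta^{j+1}\Lambda+\delta^j$. Without these forms the design has norm $\sqrt2$, so $\|\Phi\|\le2$ for small $\delta$. There are $N=2(h+2)N_0$ vectors. By (8), the objective is

$$
\sum_i\Big[\tfrac12(\tilde z_i^0)^2+(1-z_i^0\tilde z_i^0)_+\Big]+\sum_{j=1}^{h+1}\delta^{2j}\sum_i\Big[\tfrac12(\tilde z_i^j)^2+(\tilde t_i^j-\tilde z_i^j)_+\Big].
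$$

View it as a function of $\tilde z^j$, and divide by $\delta^{2j}$. The terms of layer $j$ are 1-strongly convex, with minimiser $\sigma(\tilde t^j)$, or $z^0$ if $j=0$. The later layers add a convex function with Lipschitz constant at most $2\delta^2\Lambda\sqrt{N_0}$. So at the optimum, $\tilde z^j$ is within that distance of the stated minimiser. For $\delta$ small in terms of $L$, induction gives

$$
\|\tilde t^{h+1}-\hat b\,\mathbf 1\|\le0.01\sqrt{N_0}. \tag{9}
$$

Let $\Phi'$ be the same design with the linear forms of the last layer replaced by zero. The bound (9) also holds at its optimum.

Put $G(t)=\min_a\{\frac12a^2+(t-a)_+\}$. This function is 1-Lipschitz, with $G(1)=1/2$ and $G(-1)=0$. The difference $J(\Phi)-J(\Phi')$ lies between the values of $\delta^{2h+2}\sum_iG(\tilde t_i^{h+1})$ at the two optima. Hence

$$
\big|\mathbb E[J(\Phi)-J(\Phi')\mid b]-\delta^{2h+2}N_0G(b)\big|\le0.02\,\delta^{2h+2}N_0 .
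$$

So for at least one of $\Phi$ and $\Phi'$, the expected values under $b=\pm1$ differ by at least $0.2\,\delta^{2h+2}N_0$.

Lemma 9 now applies with $\Delta$ depending only on $L$. Since $k_1=O(\log^{(L+1)}n)$, we have $1/\log^{(L)}n\le q/2R$ for large $n$. ∎

### 6.5 Proof of Theorem 6

The previous construction loses a constant factor at each level. Without a spectral bound, we can make the losses summable. We concatenate polynomial secret sharing schemes (Shamir, 1979).

**The code.** Let $Q_j=64^{2^j}$. Take a tree of height $h$ in which a node at level $j\ge1$ has $Q_{j-1}^8$ children. There are $T_j=(Q_j/64)^8$ leaves below such a node. Put $T=T_h$. Tag the children of a node at level $j$ by the elements of the field $\mathbb F_{Q_{j-1}}$, using each element equally often.

A node at level $j$ holds one of $Q_j$ symbols. For $j\ge1$, identify its symbol with a pair $(a_2,a_3)\in\mathbb F_{Q_{j-1}}^2$. The node draws $a_0,a_1$ uniformly, and gives the symbol $a_0+a_1u+a_2u^2+a_3u^3$ to each child with tag $u$. The root holds one of two fixed symbols, $s_+$ or $s_-$. Let $z_\nu$ be the symbol at the leaf $\nu$.

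The joint law of any two children does not depend on their parent's symbol. Reveal each leaf with probability $q=Q_0^{-24}$. By Lemma 10 and induction, the leak at level $j$ is at most $(Q_{j-1}^8Q_{j-1}^{-24})^3=Q_j^{-24}$. So the leak at the root is $\tau\le T^{-3}$.

Distinct polynomials of degree at most $3$ agree in at most three points. By induction, encodings of different root symbols agree on at most a fraction $\sum_j3/Q_j<0.05$ of the leaves.

**The design.** Use one coordinate $w_{\nu,s}$ for each node $\nu$ and each symbol $s$ that it can hold. At level $j$, put $V_{\nu,s}=\beta_jw_{\nu,s}$, where $\beta_0=1$ and $\beta_j=Q_j\sqrt{T_j}$ for $j\ge1$. The design has three parts.

- For each leaf $\nu$, it has the coordinate vector $e_{\nu,z_\nu}$. Only these vectors are random.
- For each internal node $\nu$, symbol $s$ and choice of $(a_0,a_1)$, it has the penalty $\big(\sum_{\nu'}V_{\nu',s(\nu')}-V_{\nu,s}\big)_+$. The sum is over the children, and $s(\nu')$ is the symbol that this choice gives to $\nu'$.
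- It has the penalty $(V_{\mathrm{root},s_+})_+$.

A linear form at level $j$ has norm at most $2\beta_j$. Split its penalty into $\lceil2\beta_j\rceil$ equal parts, and apply (8). A node at level $j$ then needs $O(Q_j^3\sqrt{T_j})=O(T_j/Q_j)$ vectors. So the total number satisfies $T\le N=O(T)$.

**The two values.** Suppose the root holds $s_+$. Add the root penalty to the penalties of the choices actually made. Their arguments telescope to $\sum_\nu w_{\nu,z_\nu}$, summed over the leaves. Therefore

$$
J\ge\min_w\sum_\nu\big[(1-w_{\nu,z_\nu})_++w_{\nu,z_\nu}\big]\ge T .
$$

Suppose the root holds $s_-$. Let $V_{\nu,s}$ be the largest number of leaves below $\nu$ on which an encoding of $s$ agrees with $z$. The hinge losses at the leaves vanish, and so do the penalties of the second part. The root penalty is at most $0.05T$. Since $V_{\nu,s}\le T_j$ at level $j$,

$$
\tfrac12\|w\|^2\le\frac T2+\sum_{j\ge1}\frac T{2Q_j}.
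$$

Hence $J\le0.6T$. The two values differ by at least $\Delta N$ for an absolute constant $\Delta>0$.

Choose the largest $h$ with $T_h\le n^{2/3}$. Since $T_{h+1}=64^8T_h^2$, we have $T=\Omega(n^{1/3})$. Thus $n/N\to\infty$ and $n\tau/N\le nT^{-4}\to0$. Lemma 9 proves the theorem, with $p_0=q/2R$ and $\zeta_0=\Delta/16$. ∎

## 7. Conclusion

For convex Lipschitz learners with kernel matrices of bounded norm, a vanishing fraction of the data determines the validation curve to any fixed accuracy. For SVMs the saving is an iterated logarithm, and it is only a constant factor when the spectrum is unrestricted. A guarantee of a larger saving at every accuracy must therefore use further structure in the data or the kernel.

Our upper bounds count data points. Their constants are towers of exponentials, and we claim no gain in running time. They cover Lipschitz validation losses, which excludes the misclassification rate, and the kernels in our lower bounds are artificial. The rate at which the number of logarithms must grow as $\zeta\to0$ remains open.

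## References

Aaronson, S. (2010). BQP and the polynomial hierarchy. *STOC*.

Ameli, S., van der Heide, C., Hodgkinson, L., and Mahoney, M. W. (2025). Spectral estimation with free decompression. arXiv:2506.11994.

Blais, E., Ferreira Pinto Jr., R., and Harms, N. (2021). VC dimension and distribution-free sample-based testing. *STOC*.

Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.

de Montbrun, É., and Gerchinovitz, S. (2024). Certified multi-fidelity zeroth-order optimization. *SIAM/ASA Journal on Uncertainty Quantification*, 12.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101.

Fiegel, C., Gabillon, V., and Valko, M. (2020). Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*.

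Kandasamy, K., Dasarathy, G., Oliva, J., Schneider, J., and Póczos, B. (2019). Multi-fidelity Gaussian process bandit optimisation. *JAIR*, 66. arXiv:1603.06288.

Kandasamy, K., Dasarathy, G., Schneider, J., and Póczos, B. (2017). Multi-fidelity Bayesian optimisation with continuous approximations. *ICML*.

Klein, A., Falkner, S., Bartels, S., Hennig, P., and Hutter, F. (2017). Fast Bayesian optimization of machine learning hyperparameters on large datasets. *AISTATS*.

Klusowski, J. M., and Wu, Y. (2018). Counting motifs with graph sampling. *COLT*.

Koltchinskii, V., and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23.

Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

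Levie, R. (2023). A graphon-signal analysis of graph neural networks. arXiv:2305.15987.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. (2018). Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 18.

Lu, M., Aguilar Escamilla, J. E., Wang, H., and Lin, Y. (2026). A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization. arXiv:2611.32092.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*, 113.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

Sur, P., and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116.

Valiant, G., and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

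Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Xie, X., and Seung, H. S. (2003). Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15.
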